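# Interference Coordination by Request and Reply over Deterministic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters serve their receivers over separate links and must jointly control the type of the interference at an external observer. Blasco-Serrano, Thobaben, and Skoglund gave an inner bound for one-way coordination. We ask what changes when the other transmitter may speak first. For deterministic links and any discrete memoryless observer, we obtain the capacity region with one request and one reply in single-letter form. We then specialize to noiseless links and an observer that forbids certain input pairs, and determine the coordination rates at which every exchanged bit adds a full bit to the sum rate. If the two messages are simultaneous, these rates form the capacity region of a noisy broadcast channel. If they are sent in turn, they form a Körner–Marton outer region of the same channel, which can be strictly larger. In the same setting, the two-turn rate needed for full cooperation equals an interactive common information. In one family of examples it is exponentially smaller than the simultaneous rate. In another example, no finite number of turns is optimal.

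## I. Introduction

A transmitter disturbs every device within its reach, whether or not that device is trying to decode anything. Blasco-Serrano, Thobaben, and Skoglund [1] measured this disturbance by its type (empirical distribution) at an external observer, building on the theory of empirical coordination [2]. In their two-user scenario, the transmitters have separate links but are jointly responsible for the interference. Encoder 1 describes its codeword at a limited rate, and Encoder 2 adapts to the description. They obtained an inner bound on the capacity region.

In this work, we let Encoder 2 make a request before Encoder 1 chooses its codeword. We ask what the request is worth, and whether Encoder 1 needs to hear it before speaking. For the two-user multiple-access channel the order is irrelevant, since one simultaneous exchange is optimal [3]. Rounds are known to matter in larger networks [4], [5], and the Gaussian interference channel with conferencing transmitters has been solved to within a constant gap [6]. To our knowledge, two-way coordination has not been studied in the model of [1]. The difficulty is that each receiver must decode without knowing the conversation that shaped its signal.

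Our main result is the request-and-reply capacity region for deterministic links. It is governed by the inequalities that Körner and Marton introduced as an outer bound for the broadcast channel [7], where they are loose in general [8]. These inequalities are known to be achievable if one receiver is given the other receiver's message [9], or shares a non-signaling resource with the transmitter [10]. Here they are achieved without any assistance to the receivers.

We also compare taking turns with a simultaneous exchange, for noiseless links and an observer that forbids certain input pairs. One face of the simultaneous region turns out to be exactly the capacity region of a *noisy* broadcast channel. For the 16-point example of [1], this channel is binary skew-symmetric, and we deduce that taking turns is strictly better. Finally, we relate the cost of full cooperation to Tyagi's interactive common information [11]. Using results on interactive computation [12], [13], we show that no fixed number of turns always suffices.

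The rest of this section fixes notation. Section II treats request and reply, Section III simultaneous exchange, and Section IV full cooperation. Section V concludes.

### A. Preliminaries

All alphabets are finite, logarithms are binary, $h$ is the binary entropy function, and $[a]^+=\max(a,0)$. The type of $\mathbf x^n$ is $T_{\mathbf x^n}$. The variable $Q$ is uniform on $\{1,\dots,n\}$ and independent of the code variables.

We use the typical sets of [14], in which symbols of probability zero never occur. The following standard statements hold with probability tending to one, for suitably small typicality tolerances [14, Lemmas 3.3, 8.1, and 3.1].

- *Covering.* If $(\mathbf v^n,\mathbf y^n)$ is typical, a list of sequences drawn independently from $\prod_i P_{U|V}(\cdot|v_i)$ at a rate above $I(U;Y|V)$ contains one that is jointly typical with it.
- *Mutual covering.* Two independent i.i.d. lists, drawn from $P_V$ and $P_Y$ at positive rates whose sum exceeds $I(V;Y)$, contain a jointly typical pair.
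- *Packing.* An i.i.d. list drawn from $P_V$ at a rate below $I(V;Y)$ contains no sequence jointly typical with a given $\mathbf Y^n$ that is independent of the list.

**Definition 1** (Körner–Marton region). For a Markov chain $V-U-(Y_1,Y_2)$, let $\mathcal O(V,U)$ be the set of pairs $S_1,S_2\ge0$ such that

$$
\begin{aligned}
S_1&\le I(U;Y_1),\qquad S_2\le I(V;Y_2),\\
S_1+S_2&\le I(V;Y_2)+I(U;Y_1|V).
\end{aligned}\tag{1}
$$

For a broadcast channel $W$ with input $U$ and outputs $Y_1,Y_2$, let $\mathcal O(W)$ be the union of these sets over $P_{V,U}$.

The outer bound in [7] is the intersection of $\mathcal O(W)$ with its counterpart in which the receivers exchange roles.

We write $\mathcal B(W)$ for the private-message capacity region of $W$. By Fano's inequality and random coding, it is the closure of the set of nonnegative pairs with

$$
S_j\le \tfrac1\ell I(A_j;\mathbf Y_j^\ell),\qquad j=1,2,\tag{2}
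$$

for some $\ell$, independent $A_1,A_2$, and input block $\mathbf u^\ell(A_1,A_2)$. Marton's inner bound does not always equal $\mathcal B(W)$ [15], and the recent characterization in [16] has no cardinality bounds. We will work directly with (2).

## II. Request and Reply

Consider two transmitters with deterministic links $Y_1=f_1(X_1)$ and $Y_2=f_2(X_2)$. The observer sees the output of an arbitrary memoryless channel $P_{Z|X_1,X_2}$. Before transmitting, the encoders speak alternately for $t$ turns. Turn $k$ belongs to Encoder $\sigma(k)$, and $\sigma(t)=1$.

**Definition 2** (Code). A $t$-turn code of length $n$ consists of:

- independent uniform messages $M_j\in\{1,\dots,\lceil2^{nR_j}\rceil\}$, $j=1,2$;
- coordination messages $C_k=c_k(M_{\sigma(k)},C^{k-1})\in\{1,\dots,\lfloor2^{nr_k}\rfloor\}$, $k=1,\dots,t$;
- encoding functions $\mathbf x_j^n(M_j,C^t)$ and decoding functions $\hat m_j(\mathbf Y_j^n)$.

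The case $t=1$ is the model of [1]. For $t=2$, we call $M_r=C_1$ the *request* and $M_c=C_2$ the *reply*, and denote their rates by $R_r$ and $R_c$. A two-turn code is *simultaneous* if $M_c$ is a function of $M_1$ alone.

**Definition 3** (Achievability). A tuple of rates is achievable with interference type $G_Z$ if some sequence of codes with these rates has vanishing error probability and satisfies $\|T_{\mathbf Z^n}-G_Z\|_{\rm TV}\to0$ in probability. The capacity region $\mathcal C_t$ is the closure of the set of achievable tuples. The region $\mathcal C_{\rm sim}$ is defined likewise for simultaneous codes.

These regions are convex by time sharing. Membership is preserved when a coordination rate is raised, or when a message rate is lowered by keeping a random subset of messages. By a diagonal argument, each point is approached by codes with converging rates, vanishing error probability, and $\mathbb E\,T_{\mathbf Z^n}\to G_Z$. All converse proofs refer to such a sequence.

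**Theorem 4.** *For deterministic links, $\mathcal C_2$ is the set of tuples $(R_1,R_2,R_c,R_r,G_Z)$ with nonnegative rates for which there exist a distribution $P_{V,U}P_{X_1|U}P_{X_2|U}$ inducing $G_Z$ and a pair $(S_1,S_2)\in\mathcal O(V,U)$ such that*

$$
\begin{aligned}
R_1&\le S_1+H(Y_1|U), &\qquad S_1&\le R_c,\\
R_2&\le S_2+H(Y_2|U), &\qquad S_2&\le R_r.
\end{aligned}\tag{3}
$$

*It suffices to take $|\mathcal V|\le N+4$ and $|\mathcal U|\le(N+4)^2$, where $N=|\mathcal X_1||\mathcal X_2|$.*

We make two observations before the proof.

i) The variable $U$ is a schedule. If it is fixed in advance, user $j$ obtains the rate $H(Y_j|U)$. If it is negotiated, the choice of schedule carries the additional rates $S_1,S_2$. Each receiver sees the schedule only through its own signal, so these rates pass through a noisy broadcast channel $P_{Y_1,Y_2|U}$.

ii) Some restriction on the links is to be expected. With noisy links, unlimited coordination, and an observer that enforces $X_1=X_2$, the problem becomes the general broadcast channel.

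**Example 5.** In the example of [1], the links are noiseless and each encoder has 4 inner and 12 outer symbols. The fraction of channel uses in which both send outer symbols must vanish.

Suppose that $R_r=0$ and $R_1=4$. Theorem 4 forces $X_1$ to be uniform and $R_c\ge I(U;X_1)$. The entropy $H(X_2|U=u)$ exceeds 2 only if $u$ guarantees that $X_1$ is inner. Hence $R_2\le2.5$, and equality requires $R_c\ge h(1/4)\approx0.811$.

Now allow a request. Let $X_1$ be uniform, let $X_2$ be uniform over the symbols compatible with $X_1$, and let $U=V$ indicate whether $X_2$ is outer. Take $S_1=I(U;X_1)\approx0.493$ and $S_2=H(U|X_1)\approx0.203$. The same pair $(4,2.5)$ is achieved with total coordination rate $h(3/16)\approx0.696$.

We prove the converse for any number of turns, as this will be needed in Section IV.

**Lemma 6.** *For every tuple in $\mathcal C_t$ there exist variables $U_1,\dots,U_t$ with at most $N+2t$ values each, a Markov chain $X_1-U^t-X_2$ inducing $G_Z$, and numbers $s_k\in[0,r_k]$ such that, with $S_j=\sum_{k:\sigma(k)=j}s_k$,*

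$$R_j\le S_j+H(Y_j|U^t),\tag{4}$$

$$S_j\le I(U^t;Y_j),\qquad s_1\le I(U_1;Y_{\sigma(1)}),\tag{5}$$

$$S_1+S_2\le\sum_{k=1}^t I(U_k;Y_{\sigma(k)}|U^{k-1}).\tag{6}$$

*Proof.* The message pairs that produce a given value of $C^k$ form a product set. Thus $M_1$ and $M_2$ are independent given $C^k$, for every $k$. Define

$$ns_k=I(C_k;\mathbf Y^n_{\sigma(k)}|C^{k-1})\le nr_k.$$

If $\sigma(k)\ne j$, then $I(M_j;C_k|C^{k-1})=0$. If $\sigma(k)=j$, this quantity equals $H(C_k|C^{k-1})$, which is at most $ns_k+H(M_j|\mathbf Y_j^n)$. Fano's inequality therefore gives

$$
H(M_j)=I(M_j;C^t)+H(M_j|C^t)\le nS_j+H(\mathbf Y_j^n|C^t)+o(n).\tag{7}
$$

Let $\Omega_i=(\mathbf Y_1^{i-1},\mathbf Y_{2,i+1}^n)$, and set

$$U_1=(Q,\Omega_Q,C_1),\qquad U_k=C_k\ \ (k\ge2),\qquad X_j=X_{jQ}.$$

The law of $(X_1,X_2)$ induces $\mathbb E\,T_{\mathbf Z^n}$. Given $C^t$, the two codewords are independent, and each component of $\Omega_i$ depends on only one of them. Hence $X_1-U^t-X_2$ and

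$$H(\mathbf Y_j^n|C^t)=nH(Y_j|U^t).\tag{8}$$

Equations (7) and (8) give (4) up to $o(1)$. The first part of (5) follows from (8), $nS_j\le I(C^t;\mathbf Y_j^n)$, and $H(\mathbf Y_j^n)\le nH(Y_j)$. The second follows from $H(\mathbf Y_j^n|C_1)\ge nH(Y_j|U_1)$.

For (6), write

$$
\begin{aligned}
n\sum_ks_k={}&H(\mathbf Y^n_{\sigma(1)})-H(\mathbf Y^n_{\sigma(t)}|C^t)\\
&+\sum_{k=1}^{t-1}\big[H(\mathbf Y^n_{\sigma(k+1)}|C^k)-H(\mathbf Y^n_{\sigma(k)}|C^k)\big].
\end{aligned}
$$

The Csiszár–Körner telescoping identity [17] gives, for $k\ge1$,

$$
\begin{aligned}
H(\mathbf Y_1^n|C^k)-H(\mathbf Y_2^n|C^k)
&=\sum_i\big[H(Y_{1i},\Omega_i|C^k)-H(Y_{2i},\Omega_i|C^k)\big]\\
&=n\big[H(Y_1|U^k)-H(Y_2|U^k)\big].
\end{aligned}
$$

Substituting this, (8), and $H(\mathbf Y_j^n)\le nH(Y_j)$ proves (6).

To reduce the alphabets, proceed through $k=1,\dots,t$. For each $u^{k-1}$, change the weights $P(u_k|u^{k-1})$ while keeping all laws conditioned on $U^k$ fixed. We preserve $P_{X_1,X_2|u^{k-1}}$ and the entropies $H(Y_j|U^l,U^{k-1}=u^{k-1})$ for $j=1,2$ and $l\ge k$. These are at most $N-1+2t$ linear constraints, so $N+2t$ nonzero weights suffice by Carathéodory's theorem. Relabel the surviving values. The Markov chain and all terms in (4)–(6) are unchanged. The distributions now lie in a fixed compact set, and we pass to a convergent subsequence. ∎

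*Proof of Theorem 4.* The converse is Lemma 6 with $V=U_1$ and $U=(U_1,U_2)$.

For achievability, fix $P_{U,X_1,X_2}$. Call $(S_1,S_2)$ *good* if the tuple that satisfies all of (3) with equality belongs to $\mathcal C_2$. The good pairs form a convex set. The origin is good: fix a sequence $\mathbf u^n$ whose type tends to $P_U$, and draw independent codebooks from $\prod_iP_{X_j|U}(\cdot|u_i)$.

We will show that, for every $P_{V|U}$ and every $0\le\beta\le\min_jI(V;Y_j)$, the pair

$$
(S_1,S_2)=\big(I(U;Y_1|V)+\beta,\ I(V;Y_2)-\beta\big)\tag{9}
$$

is good. This suffices. The choices of constant $V$ and $V=U$, with $\beta=0$, give $(I(U;Y_1),0)$ and $(0,I(U;Y_2))$. By convexity, they cover the vertices of the polygon (1) on the axes. Every other vertex has the form (9).

#### Codebook generation

Fix $\eta>0$ and split $M_2=(M_r,M_2')$. Give $M_1$, $M_r$, and $M_2'$ the respective rates

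$$[H(Y_1|V)+\beta-2\eta]^+,\qquad[I(V;Y_2)-\beta-2\eta]^+,\qquad[H(Y_2|U)-2\eta]^+.$$

Make the following independent draws.

- Draw $\mathbf v^n(m_r,a)$ i.i.d. from $P_V$, where the index $a$ has rate $\beta+\eta$.
- For each of these, draw $\mathbf u^n(m_r,a,b)$ from $\prod_iP_{U|V}(\cdot|v_i)$, where $b$ has rate $I(U;Y_1|V)+\eta$.
- Draw $\mathbf y_1^n(m_1,l_1)$ i.i.d. from $P_{Y_1}$, where $l_1$ has rate $I(V;Y_1)-\beta+\eta$.
- Draw $\mathbf y_2^n(m_2',l_2)$ i.i.d. from $P_{Y_2}$, where $l_2$ has rate $I(U;Y_2)+\eta$.
- For each pair $(\mathbf u^n,\mathbf y_j^n)$, draw $\mathbf x_j^n(\mathbf u^n,\mathbf y_j^n)$ from $\prod_iP_{X_j|U,Y_j}(\cdot|u_i,y_{ji})$. We take this kernel to be supported on $f_j^{-1}(y_j)$ also when the conditioning event has probability zero.

#### Encoding

Each search returns the first suitable index, or the first index if none is suitable.

1. Encoder 2 sends the request $m_r$.
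2. Encoder 1 finds $(a,l_1)$ such that $\mathbf v^n(m_r,a)$ and $\mathbf y_1^n(m_1,l_1)$ are jointly typical.
3. Encoder 1 finds $b$ such that $\mathbf u^n(m_r,a,b)$ is jointly typical with both. It replies with $m_c=(a,b)$.
4. Encoder 2 finds $l_2$ such that $\mathbf y_2^n(m_2',l_2)$ is jointly typical with this $\mathbf u^n$.
5. Encoder $j$ transmits $\mathbf x_j^n(\mathbf u^n,\mathbf y_j^n)$, so Decoder $j$ receives the selected $\mathbf y_j^n$.

Encoder 1 thus selects its output of the broadcast channel $P_{Y_1,Y_2|U}$ first, and completes the input afterwards. An ordinary broadcast encoder cannot do this.

#### Decoding

Decoder 1 looks for the unique $m_1$ whose list contains the received sequence. Decoder 2 recovers $m_2'$ in the same way. It also looks for the unique $m_r$ such that some $\mathbf v^n(m_r,a)$ is jointly typical with its received sequence. A message of rate zero needs no decoding.

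#### Analysis of the error probability

Use increasing typicality tolerances in successive steps, all small compared with $\eta$. Step 2 is Marton's construction [7]. It succeeds by mutual covering, because the two index rates sum to $I(V;Y_1)+2\eta$. Steps 3 and 4 succeed by covering. By conditional typicality, both $(\mathbf V^n,\mathbf U^n,\mathbf X_1^n)$ and $(\mathbf U^n,\mathbf X_2^n)$ are then typical with probability tending to one.

Given $(\mathbf v^n,\mathbf u^n,\mathbf x_1^n)$, the law of $\mathbf X_2^n$ is invariant under permutations that fix $\mathbf u^n$. Condition also on the joint type of $(\mathbf u^n,\mathbf X_2^n)$, and let $\nu$ denote occurrence counts. Then $\nu(v,u,x_1,x_2)$ is hypergeometric, with mean $\nu(v,u,x_1)\nu(u,x_2)/\nu(u)$ and variance at most $n$. By Chebyshev's inequality, all four sequences are jointly typical with probability tending to one. This is the strong Markov argument of [2].

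It follows that $(\mathbf V^n,\mathbf Y_2^n)$ is typical, so the true request passes the decoder's test. It also follows that $T_{\mathbf Z^n}$ is within any prescribed $\epsilon$ of $G_Z$ with probability tending to one, if the tolerances are small enough.

The lists of the messages that were not sent are independent of the received sequences. Whenever the corresponding message rate is positive, the $\mathbf y_j^n$ codebook has total rate $H(Y_j)-\eta$, and the $\mathbf v^n$ codebook has total rate $I(V;Y_2)-\eta$. By packing, the probability that a wrong message passes a test vanishes.

We fix codebooks for which the sum of these failure probabilities is small, and let $\epsilon\to0$ slowly with $n$. The request rate is at most $S_2$, and the reply rate is $S_1+2\eta$. Since $H(Y_1|V)+\beta=S_1+H(Y_1|U)$, letting $\eta\to0$ shows that (9) is good. ∎

## III. Simultaneous Exchange

Consider from now on noiseless links, $Y_j=X_j$, and a nonempty set $\mathcal A\subseteq\mathcal X_1\times\mathcal X_2$ of *admissible pairs*. The observer sees $Z=\mathbb 1\{(X_1,X_2)\notin\mathcal A\}$ and requires $G_Z(1)=0$.

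Let $K$ be the largest size of a rectangle $\mathcal S_1\times\mathcal S_2\subseteq\mathcal A$. In Theorem 4, the law of $(X_1,X_2)$ given $U=u$ is supported on a rectangle in $\mathcal A$. Therefore

$$R_1+R_2\le\log K+R_c+R_r,\tag{10}$$

and $\log K$ is the sum capacity without coordination.

**Definition 7** (Full efficiency). A pair $(R_c,R_r)$ is *fully efficient* for a class of codes if some point of its capacity region with these coordination rates attains equality in (10).

Let $W_{\mathcal A}$ be the following broadcast channel. Its input $u$ is a rectangle of size $K$ in $\mathcal A$. Its output pair $(X_1,X_2)$ has the uniform law $W_u$ on that rectangle.

**Theorem 8.** *For noiseless links and any admissible set $\mathcal A$, the set of fully efficient pairs $(R_c,R_r)$ is*

*i) $\mathcal O(W_{\mathcal A})$ for two-turn codes;*

*ii) $\mathcal B(W_{\mathcal A})$ for simultaneous codes.*

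On this face, the value of listening before speaking is exactly the gap between the region in Definition 1 and the broadcast capacity region.

**Example 9.** In Example 5, $K=64$, and there are two largest rectangles, of shapes $16\times4$ and $4\times16$. Whether a symbol is inner or outer is a sufficient statistic for the rectangle. Thus $W_{\mathcal A}$ is equivalent to the binary skew-symmetric channel with crossover probability $1/4$.

If the first rectangle has probability $\theta$, then $I(U;X_1)=g(\theta)$ and $I(U;X_2)=g(1-\theta)$, where

$$g(\theta)=h(3\theta/4)-\theta h(1/4).$$

Put $d(\theta)=g(\theta)-g(1-\theta)$. This function is concave on $[0,\frac12]$ and nonpositive on $[\frac12,1]$. The maximum $\kappa\approx0.15722$ of $d(\theta)/(1-\theta)$ is attained at $\theta_0\approx0.1912$. Let $\psi(\tau)=g(\tau)+\kappa\tau$, and let $\theta_V$ be the probability of the first rectangle given $V$. Then

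$$I(V;X_2)+I(U;X_1|V)=g(1-\theta)+\mathbb E\,d(\theta_V)\le\psi(1-\theta).\tag{11}$$

For $\theta\ge\theta_0$, equality is attained by taking $\theta_V\in\{\theta_0,1\}$. The strictly concave function $\psi$ peaks at $\tau\approx0.471$, which is in this range. Hence the largest sum in $\mathcal O(W_{\mathcal A})$ is $\max\psi$.

For $\mathcal B(W_{\mathcal A})$, the outer bound in [8] imposes the sum constraint in (1) and its mirror image under the *same* input law. By (11), the sum capacity is at most $\max_\theta\min\{\psi(\theta),\psi(1-\theta)\}=\psi(\frac12)$. Randomized time division [18], with equiprobable input biases $0.15$ and $0.85$, achieves $g(\frac12)+\frac12d(0.15)$. We obtain the following comparison.

| Coordination | Largest fully efficient $R_c+R_r$ |
|---|---|
| One way | $\max g\approx0.5582$ |
| Simultaneous | between $0.6140$ and $0.6275$ |
| Request and reply | $\max\psi\approx0.6289$ |

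*Proof of Theorem 8.* i) Any pair in $\mathcal O(W_{\mathcal A})$ can be used as $(S_1,S_2)=(R_c,R_r)$ in Theorem 4, and gives equality in (10).

Conversely, equality forces $S_1=R_c$, $S_2=R_r$, and $H(X_1,X_2|U)=\log K$. Each value of $U$ of positive probability then induces the uniform law on a largest rectangle. Replacing $U$ by that rectangle changes no term in (1).

ii) For achievability, take $A_1,A_2$ and $\mathbf u^\ell(A_1,A_2)$ as in (2), and treat $\ell$ channel uses as one letter. Split $M_1=(M_c,M_1')$ and $M_2=(M_r,M_2')$. Encode $M_c$ and $M_r$ with independent i.i.d. codebooks for $A_1$ and $A_2$, each at a rate that is zero or below its bound in (2). After exchanging $M_c$ and $M_r$, both encoders know both codewords.

Encoder $j$ now sends $M_j'$ as in Step 4 above, with $(A_1,A_2)$ in the role of $U$. Its decoder acts as Decoder 2 did, with $A_j$ in the role of $V$. By covering and packing, the rate of $M_j'$ can approach $H(\mathbf X_j^\ell|A_1,A_2)/\ell$. These two rates sum to $\log K$. When both searches succeed, every transmitted pair lies in the selected rectangle and is admissible. Taking closures proves that all of $\mathcal B(W_{\mathcal A})$ is fully efficient.

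For the converse, take simultaneous codes that approach equality in (10). Write $C=(M_r,M_c)$ and $\bar X_i=(X_{1i},X_{2i})$. By Fano's inequality,

$$n(\log K+R_c+R_r)\le H(M_c)+H(M_r)+H(\bar{\mathbf X}^n|C)+o(n).\tag{12}$$

Let $p$ be the conditional law of $\bar X_Q$ given $(C,Q)$. It is a random product distribution. It satisfies $\mathbb E\,p(\mathcal A^c)\to0$ and, by (12),

$$\mathbb E\,H(p)\ge\tfrac1nH(\bar{\mathbf X}^n|C)\ge\log K-o(1).$$

Every weak limit of the law of $p$ is concentrated on product distributions supported in $\mathcal A$. These have entropy at most $\log K$, with equality only for the laws $W_u$. By compactness,

$$\mathbb E\min_u\|p-W_u\|_{\rm TV}\to0,\qquad\mathbb E\,H(p)\to\log K.$$

Together with (12), this gives $H(M_c)=nR_c+o(n)$, $H(M_r)=nR_r+o(n)$, and

$$\sum_iI(\bar X_i;\bar{\mathbf X}^{i-1}|C)=n\,\mathbb E\,H(p)-H(\bar{\mathbf X}^n|C)=o(n).$$

Let $u_i(c)$ be a rectangle for which $W_u$ is nearest to $P_{\bar X_i|C=c}$. The inequalities of Pinsker and Jensen yield

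$$\sum_i\mathbb E\,\big\|P_{\bar X_i|C,\bar{\mathbf X}^{i-1}}-W_{u_i(C)}\big\|_{\rm TV}=o(n).\tag{13}$$

We now use Marton's sequential coupling [19]. At time $i$, given $C$ and the past, draw $\bar X_i$ and $(\tilde X_{1i},\tilde X_{2i})$ from a maximal coupling of the two laws in (13). The law of $(C,\bar{\mathbf X}^n)$ is unchanged. The sequences $\tilde{\mathbf X}_1^n,\tilde{\mathbf X}_2^n$ are exactly the outputs of $W_{\mathcal A}$ for the input $\mathbf u^n(M_r,M_c)$.

By (13), $\mathbf X_j^n$ and $\tilde{\mathbf X}_j^n$ differ in $o(n)$ positions on average, so $H(\mathbf X_j^n|\tilde{\mathbf X}_j^n)=o(n)$. Because the code is simultaneous, $M_c$ is a function of $M_1$, and

$$H(M_c|\tilde{\mathbf X}_1^n)\le H(M_1|\mathbf X_1^n)+H(\mathbf X_1^n|\tilde{\mathbf X}_1^n)=o(n).$$

Likewise $H(M_r|\tilde{\mathbf X}_2^n)=o(n)$. Since $M_c$ and $M_r$ are independent, (2) with $(A_1,A_2)=(M_c,M_r)$ shows that $(R_c,R_r)\in\mathcal B(W_{\mathcal A})$. ∎

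## IV. Full Cooperation

Consider the same setting with enough coordination to match a single transmitter that holds both messages. Its sum capacity is $\log|\mathcal A|$. Let $\Gamma_t$ be the least total rate $\sum_kr_k$ at which $\mathcal C_t$ contains a point with $R_1+R_2=\log|\mathcal A|$. Define $\Gamma_{\rm sim}$ likewise. Simultaneous codes include one-way codes in either direction.

Let $(X_1,X_2)$ be uniform on $\mathcal A$. Call $U^t$ a *separating protocol* if

$$X_1-U^t-X_2\quad\text{and}\quad U_k-(U^{k-1},X_{\sigma(k)})-X_{3-\sigma(k)}\ \text{ for all }k.\tag{14}$$

The infimum of $I(U^t;X_1,X_2)$ over such protocols is the $t$-round interactive common information $\mathrm{CI}_t$. Tyagi [11] introduced it to describe the communication needed for secret key agreement.

**Theorem 10.** *For noiseless links and any admissible set, $\Gamma_t\ge\mathrm{CI}_t$ for all $t$. Equality holds for $t=1$ and $t=2$.*

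**Theorem 11.** *For noiseless links, the following hold.*

*i) For every $m\ge2$ there is an admissible set with $|\mathcal X_1|=|\mathcal X_2|=m2^m$ such that*

$$\Gamma_2\le2\log m+1,\qquad\Gamma_{\rm sim}\ge m.$$

*ii) For $\mathcal A=\{(0,0),(0,1),(1,0),(2,2)\}$ and every finite $t$,*

$$\Gamma_t>\lim_{s\to\infty}\Gamma_s=1+\tfrac14\log e.$$

Part i) uses table lookups, as in the round separations of communication complexity [20]. The constant in part ii) is the cost of computing the AND of two fair bits [12]. That AND requires unboundedly many rounds is shown in [13]. Our encoders need not compute any prescribed function, so the lower bounds must cover every way of mapping messages to signals.

We need one auxiliary result, which says that a randomly addressed entry retains its share of the uncertainty in a table.

**Lemma 12.** *Fix $m$. Let $D_i\in\{0,1\}^m$, $B_i\in\{1,\dots,m\}$, and $F_i=D_i(B_i)$ for $i\le n$. If a random variable $J$ satisfies $H(\mathbf B^n|J,\mathbf D^n)\ge n\log m-o(n)$, then*

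$$H(\mathbf F^n|J,\mathbf B^n)\ge\tfrac1mH(\mathbf D^n|J)-o(n).$$

*Proof.* Put $E_i=(J,\mathbf D^{i-1})$ and $E=(Q,E_Q)$. Then

$$
\begin{aligned}
H(\mathbf F^n|J,\mathbf B^n)&\ge\sum_iH(F_i|E_i,\mathbf B^n)\\
&\ge\sum_i\big[H(F_i|E_i,B_i)-I(D_i;\mathbf B^n|E_i)\big]\\
&=nH(F_Q|E,B_Q)-I(\mathbf D^n;\mathbf B^n|J).
\end{aligned}
$$

By hypothesis, the last term is $o(n)$, and $H(B_Q|E,D_Q)\ge\log m-o(1)$. By Pinsker's inequality, replacing $B_Q$ by an independent uniform index changes the law of $(E,D_Q,B_Q)$ by $o(1)$ in total variation. The conditional entropy of a bit is continuous in total variation, uniformly in the conditioning alphabet [21]. Hence

$$H(F_Q|E,B_Q)=\frac1m\sum_{b=1}^mH(D_Q(b)|E)+o(1)\ge\frac1mH(D_Q|E)-o(1).$$

Finally, $nH(D_Q|E)=H(\mathbf D^n|J)$. ∎

*Proof of Theorem 10.* Apply Lemma 6 at a point that attains $\Gamma_t$. Then

$$
\begin{aligned}
\log|\mathcal A|&\le S_1+S_2+H(X_1,X_2|U^t)\\
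&\le\sum_kI(U_k;X_{\sigma(k)}|U^{k-1})+H(X_1,X_2|U^t)\\
&\le H(X_1,X_2)\le\log|\mathcal A|.
\end{aligned}
$$

Equality holds throughout. Thus $(X_1,X_2)$ is uniform on $\mathcal A$, the Markov chains (14) hold, and

$$\Gamma_t\ge S_1+S_2=I(U^t;X_1,X_2)\tag{15}$$

for a separating protocol with finite alphabets.

Conversely, take a separating protocol with $t=2$. In Theorem 4, choose $V=U_1$, $U=(U_1,U_2)$, $R_r=S_2=I(U_1;X_2)$, and $R_c=S_1=I(U_2;X_1|U_1)$. By (14), $R_c+R_r=I(U;X_1,X_2)$, and the sum rate in (3) is $\log|\mathcal A|$. For $t=1$, use constant $V$, for which the scheme sends no request. ∎

*Proof of Theorem 11.* i) Let $X_j=(B_j,D_j)$ consist of an address $B_j\in\{1,\dots,m\}$ and a table $D_j\in\{0,1\}^m$. A pair is admissible if $D_1(B_2)=D_2(B_1)$. Write $B=(B_1,B_2)$ and $F=D_1(B_2)$. The protocol $U_1=B_2$, $U_2=(B_1,F)$ is separating, so Theorem 10 gives $\Gamma_2\le2\log m+1$.

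Now take simultaneous codes whose sum rate tends to $\log|\mathcal A|$. By Fano's inequality, $H(\bar{\mathbf X}^n)\ge n\log|\mathcal A|-o(n)$. The law of $\bar X_Q$ has vanishing mass outside $\mathcal A$, so it converges to the uniform law $P$ on $\mathcal A$. For any function $\phi$ applied letter by letter,

$$H(\phi^n)\le nH_P(\phi)+o(n),\qquad H(\bar{\mathbf X}^n|\phi^n)\le nH_P(\bar X|\phi)+o(n).$$

The left sides sum to $H(\bar{\mathbf X}^n)$, so both bounds are tight up to $o(n)$. Thus all entropies of letterwise functions take their i.i.d. values up to $o(n)$. We also have $H(M_c|\mathbf X_1^n)=o(n)$ and $H(M_r|\mathbf X_2^n)=o(n)$.

The codewords are independent given $(C,\mathbf B^n)$, and $\mathbf F^n$ is a function of $(\mathbf X_1^n,\mathbf B^n)$. Therefore

$$H(\mathbf F^n|C,\mathbf B^n)=H(\mathbf F^n|C,\mathbf B^n,\mathbf X_2^n)\le H(\mathbf F^n|\mathbf B^n,\mathbf X_2^n)=o(n).$$

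Since $H(\mathbf F^n|\mathbf B^n)=n+o(n)$, we obtain

$$
\begin{aligned}
n-o(n)&\le I(\mathbf F^n;M_c,M_r|\mathbf B^n)\\
&\le I(\mathbf F^n;M_c|\mathbf B^n)+I(\mathbf F^n;M_r|\mathbf B^n)+I(M_c;M_r|\mathbf B^n,\mathbf F^n).
\end{aligned}\tag{16}
$$

The last term is at most $I(\mathbf X_1^n;\mathbf X_2^n|\mathbf B^n,\mathbf F^n)+o(n)=o(n)$.

Under $P$, the address $B_2$ is uniform and independent of $X_1$. Hence $H(\mathbf B_2^n|M_c,\mathbf X_1^n)\ge n\log m-o(n)$. Lemma 12 with $J=(M_c,\mathbf B_1^n)$ gives

$$H(\mathbf F^n|M_c,\mathbf B^n)\ge\tfrac1mH(\mathbf D_1^n|M_c,\mathbf B_1^n)-o(n)\ge n-\tfrac{nR_c}m-o(n).$$

The first term on the last line of (16) is therefore at most $nR_c/m+o(n)$. The sequence $\mathbf F^n$ and the sequence of values $D_2(B_1)$ have $o(n)$ conditional entropy given each other. By symmetry, the second term is then at most $nR_r/m+o(n)$. We conclude that $R_c+R_r\ge m$.

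ii) We use the following result of Ma and Ishwar [12]. Two terminals with independent uniform $n$-bit strings can both compute their bitwise AND with vanishing block error probability, at a total rate that tends to $1+\frac14\log e$ as the number of messages grows.

Let the two strings be the messages $M_1,M_2$. After the computation, each encoder sends its own bit, but replaces a 1 by a 2 wherever the AND equals 1. If the computation is correct, all pairs are admissible. Each decoder recovers its string from the positions of the nonzero symbols. The sum rate is $2=\log|\mathcal A|$. Since $\Gamma_t$ is nonincreasing, its limit exists and is at most $1+\frac14\log e$.

By (15), it remains to show that every separating protocol with finite alphabets satisfies

$$H(X_1,X_2|U^t)<1-\tfrac14\log e.\tag{17}$$

By (14), on $\mathcal A$ we have $P(u^k|x_1,x_2)=\alpha_{u^k}(x_1)\gamma_{u^k}(x_2)$. Here $\alpha$ and $\gamma$ are the products of the transition probabilities in the turns of Encoders 1 and 2. Kernels on events of probability zero are chosen arbitrarily. For a complete transcript $u$, put

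$$p_u=P(u|0,0),\qquad q_u=P(u|0,1)+P(u|1,0).$$

The support of $(X_1,X_2)$ given $u$ is a rectangle in $\mathcal A$. Thus at most one term of $q_u$ is positive, and $P(u|2,2)>0$ implies $p_u=q_u=0$. Direct integration gives

$$(p+q)\,h\Big(\frac p{p+q}\Big)=\log e\int_0^\infty\frac{\min(p,\lambda q)}{\lambda(1+\lambda)}\,d\lambda.$$

Consequently,

$$H(X_1,X_2|U^t)=\frac{\log e}4\int_0^\infty\frac{L(\lambda)}{\lambda(1+\lambda)}\,d\lambda,\tag{18}$$

where $L(\lambda)=\sum_u\min(p_u,\lambda q_u)=1-\sum_u[p_u-\lambda q_u]^+\le1$.

For $0\le\lambda\le1$, define

$$\Pi_k=\sum_{u^k}\big[\alpha_{u^k}(0)-\lambda\alpha_{u^k}(1)\big]^+\big[\gamma_{u^k}(0)-\lambda\gamma_{u^k}(1)\big]^+.$$

Each turn splits one of $\alpha,\gamma$ into a sum and leaves the other unchanged. Since $[\cdot]^+$ is subadditive, $\Pi_t\ge\Pi_0=(1-\lambda)^2$.

The term of $\Pi_t$ indexed by $u$ equals $[p_u-\lambda q_u]^+$. Indeed, both vanish if $p_u=0$, and otherwise $\alpha_u(1)\gamma_u(1)=0$. Hence

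$$L(\lambda)\le2\lambda-\lambda^2,\qquad0\le\lambda\le1.$$

There are finitely many transcripts, so $L$ is continuous and piecewise linear. The inequality is therefore strict on some interval. The integral in (18) is then strictly less than

$$\int_0^1\frac{2-\lambda}{1+\lambda}\,d\lambda+\int_1^\infty\frac{d\lambda}{\lambda(1+\lambda)}=4\ln2-1,$$

which proves (17). ∎

## V. Conclusion

We have determined the communication-interference capacity region with one request and one reply, for deterministic links and any memoryless observer. For noiseless links with forbidden input pairs, the fully efficient coordination rates form a broadcast capacity region under simultaneous exchange, and a Körner–Marton outer region when the encoders take turns. In that setting, we have also found the two-turn cost of full cooperation, and given examples in which taking turns reduces it exponentially or in which no finite number of turns is optimal. For three or more turns, Lemma 6 provides an outer bound, and the exact region remains open.
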